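\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\dv}{div}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbS}{\mathbb S}
\newcommand{\Y}{\mathrm Y}
\newcommand{\cM}{\mathcal M_t}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\toP}{\stackrel{\bbP}{\rightarrow}}

\begin{document}

\title[Graph selection beyond the cube-root regime]{Bayesian Graph Selection Under Model Misspecification Beyond the Cube-Root Regime}
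\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62F15. Secondary: 62H22}
\keywords{Decomposable graph, hyper-inverse Wishart, log-concavity, minimal triangulation, selection consistency}

\begin{abstract}
Bayesian structure learning for Gaussian graphical models is often confined to decomposable graphs, although the true graph need not be decomposable. Niu, Pati and Mallick proved that under the hyper-inverse Wishart $g$-prior the posterior then concentrates on the minimal triangulations of the true graph. They require $p=O(n^\alpha)$ variables with $\alpha<1/3$ and $o(n/p^3)$ true edges, and they conjectured that the growth rate of $p$ cannot be relaxed. For the same priors we prove concentration for every $\alpha<2/5$, with no condition on the true graph or on the eigenvalues of the covariance matrix. For $\alpha<1/3$ we find the exact condition on the prior edge probability $q$, namely $qp^2(\log p/n)^{1/2}\to0$. In that range we also find the optimal worst-case edge strength and the limiting form of the posterior on the minimal triangulations. No theorem of this generality can hold at $\alpha=1/2$. The main tool is a log-concavity property of the posterior, which replaces the union bound over exponentially many triangulations.
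\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model records the zeros of a precision matrix as the missing edges of a graph \cite{Lau}. When the graph is decomposable, the hyper-inverse Wishart (HIW) prior \cite{DL} gives the marginal likelihood in closed form. For this reason Bayesian searches are often restricted to decomposable graphs \cite{Jones,CS}. If the true graph $G_t$ is not decomposable, one hopes that the posterior will retain all of its edges and add none that could be spared. Graphs with these two properties are the \emph{minimal triangulations} of $G_t$.

Fitch, Jones and Massam \cite{FJM} established this behavior for a fixed number $p$ of variables. Niu, Pati and Mallick \cite[Theorem 5.2(3)]{NPM} proved it for $p=O(n^\alpha)$ with $\alpha<1/3$, where $n$ is the sample size. They use the HIW $g$-prior and a prior edge probability $q\asymp\exp(-Cn^\gamma)$ with $\gamma>\max\{3\alpha,1-2\alpha\}$. Their conditions allow $o(n/p^3)$ true edges. Thus $p=o(n^{1/4})$ if $G_t$ is connected, and $p=o(n^{1/5})$ if it has of order $p^2$ edges. In \cite[\S7]{NPM} they conjecture that the exponent $1/3$ cannot be improved for this prior.

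The other high-dimensional results known to us concern sparse, correctly specified models. Lee and Cao \cite{LC} allow $p\gg n$ when $G_t$ is decomposable and has at most of order $\{n/\log(n\vee p)\}^{1/3}$ edges. Foygel and Drton \cite{FD} treat the extended BIC for sparse decomposable graphs. For sparse directed acyclic graphs see \cite{CKG,ZC}. We know of no published extension of the misspecified result of \cite{NPM}.

In this article we keep the model of \cite{NPM} and let $G_t$ be arbitrary. Write $\rho_L$ for the smallest absolute value of a nonzero partial correlation. We prove the following.
\begin{enumerate}
\item The posterior concentrates on minimal triangulations for every $\alpha<2/5$, for suitable $q$ and polynomially small $\rho_L$. This disproves the conjecture. For dense graphs it doubles the exponent.
\item For $\alpha<1/3$ it is enough that $qp^2(\log p/n)^{1/2}\to0$ and $n\rho_L^2\ge Cp^2\log(n/q)$. The first condition is necessary, and the second has the optimal order. The default choice $q=2/(p-1)$ of \cite{Jones} is therefore consistent in this range. The uniform prior on graphs is consistent exactly when $p^4\log p=o(n)$.
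\item For $\alpha<1/3$ the posterior is close in total variation to an explicit random measure on the minimal triangulations.
\end{enumerate}
Consistency for all true graphs is impossible at $\alpha=1/2$. We reach every $\alpha<1/2$ when $G_t$ is decomposable. Under misspecification the range $2/5\le\alpha<1/2$ remains open.

The difficulty is that the data choose among exponentially many correct models. The Bayes factor for a superfluous edge $ij$ depends on a sample partial correlation $\hat\rho_{ij\mid S}$, and the separator $S$ depends on the chosen triangulation. A union bound over $S$ calls for $\log(1/q)\gtrsim p$. By Theorem \ref{th:lower} below, such a prior is inconsistent once $p^3\gg n$. We avoid this union bound in two steps.

The first step is \emph{log-concavity}. In the Gaussian limit of the problem, the law of the data given the sampled graph is even and log-concave. Pr\'ekopa's theorem \cite{Pre}, used in the spirit of Anderson's inequality \cite{And}, then shows that selecting a triangulation can only weaken the evidence for a further edge. Expected posterior model probabilities are also the central quantity in \cite{Ros}, where each model is compared with one fixed optimal model.

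The second step is \emph{transfer to the Wishart model}. In terms of the logarithm of the whitened sample covariance, the leading correction to the Gaussian limit is a pure third-order Hermite polynomial. For $p^3\ll n$, the range in which Wishart matrices are asymptotically Gaussian \cite{BDER,JL}, we control it with Klartag's Poincar\'e inequality \cite{Kla}. Beyond that range we integrate by parts with two independent posterior draws, a device from the theory of spin glasses \cite{Tal}.

Notation is collected in \S\ref{sec:prelim} and the model is described in \S\ref{sec:model}. The results for decomposable and for general true graphs are stated in \S\ref{sec:well} and \S\ref{sec:mis}, and \S\ref{sec:disc} lists what is left open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Decomposable graphs and triangulations}
All graphs have vertex set $V=\{1,\dots,p\}$. We identify a graph $G$ with its edge set, so that $|G|$ is its number of edges. It is \emph{decomposable} if it has no chordless cycle of length at least four. A \emph{triangulation} of $G_t$ is a decomposable graph containing $G_t$. Let $\cT$ be the set of triangulations, $\cM$ the set of those that are minimal under inclusion, and $m_t=\min_{G\in\cT}|G|$. If $G_t$ is decomposable, then $\cM=\{G_t\}$. We use four standard facts.
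\begin{enumerate}
\item[(F1)] The vertices of a decomposable graph can be ordered so that the set $\pa(v)$ of earlier neighbors of each $v$ is complete. Under a Gaussian law that is Markov with respect to the graph, each variable $v$ is independent of its predecessors given $\pa(v)$ \cite{Lau}.
\item[(F2)] If $H\subset G$ are decomposable, one can pass from $H$ to $G$ through decomposable graphs by adding one edge at a time \cite[Lemma 2.21]{Lau}.
\item[(F3)] If $ij\notin H$ and both $H$ and $H+ij$ are decomposable, the set $S$ of common neighbors of $i$ and $j$ is complete and separates $i$ from $j$ in $H$. Otherwise $H$ or $H+ij$ would contain a chordless cycle.
\item[(F4)] Every minimal triangulation is obtained by eliminating the vertices of $G_t$ in some order \cite{RTL}. Hence $|\cM|\le p!$.
\end{enumerate}

\subsection{Partial correlations}
The rows of the $n\times p$ matrix $\Y$ are independent $\mathrm N_p(0,\Sigma_0)$ vectors, and $W=\Y^T\Y$. The edges of $G_t$ are the nonzero off-diagonal entries of $\Omega_0=\Sigma_0^{-1}$. The partial correlations computed from $\Sigma_0$ and from $W$ are $\rho_{ij\mid S}$ and $\hat\rho_{ij\mid S}$. We put
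\[
\rho_L=\min_{ij\in G_t}|\rho_{ij\mid V\setminus\{i,j\}}|,
\]
with $\rho_L=1$ if $G_t$ is empty. If $\rho_{ij\mid S}=0$ and $|S|=s$, then $\hat\rho_{ij\mid S}$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-s}$. Its density is proportional to $(1-r^2)^{(n-s-3)/2}$, with a constant of order $\sqrt{n-s}$, and $\bbP(|\hat\rho_{ij\mid S}|>x)\le2e^{-(n-s)x^2/2}$.

\subsection{Matrix notation}
Let $\bbS$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\frac12\tr(AB)$ and norm $|A|$. Its standard Gaussian measure $\mu$ is the Gaussian orthogonal ensemble. The spectral norm of a matrix is $\|A\|$. For linear operators on $\bbS$ we use the operator norm $\|\cdot\|_\op$ and the Hilbert--Schmidt norm $\|\cdot\|_\HS$.

Let $z_1,\dots,z_p$ be the columns of $\Sigma_0^{1/2}$. For $G\in\cT$, let $P_G$ be the orthogonal projection of $\bbS$ onto
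\[
\cL_G=\operatorname{span}\{z_kz_l^T+z_lz_k^T:\ k=l\text{ or }kl\in G\}.
\]
This space has dimension $p+|G|$ and contains $I=\Sigma_0^{1/2}\Omega_0\Sigma_0^{1/2}$. We represent the data by
\[
\Xi=\sqrt n\,\log\big(n^{-1}\Sigma_0^{-1/2}W\Sigma_0^{-1/2}\big)\in\bbS .
\]

All of $p,\Sigma_0,q$ may depend on $n$. The letters $c,C,C_0,C_1,\dots$ denote positive constants that do not depend on $n$, $\Sigma_0$ or any graph. Inequalities are asserted for $n$ large.

\section{The hierarchical model}\label{sec:model}

As in \cite{CS,NPM}, fix $b>2$ and take
\[
\Sigma\mid G\sim\mathrm{HIW}_G(b,W/n),\qquad
\pi(G)\propto\{q/(1-q)\}^{|G|}\quad\text{for decomposable }G,
\]
where $0<q\le1/2$. The case $q=1/2$ is the uniform prior. Let $\ell_G$ be the maximized log-likelihood of the model $G$ minus the log-likelihood at $\Sigma_0$. Written along the ordering in (F1), the marginal likelihood \cite[\S3.2]{NPM} gives
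\begin{equation}\label{eq:post}
\pi(G\mid\Y)\propto c_Ge^{\ell_G},\qquad
c_G=\Big\{\frac{q}{(1-q)(n+1)}\Big\}^{|G|}\prod_{v\in V}\frac{\Gamma\{(b+n+|\pa(v)|)/2\}}{\Gamma\{(b+|\pa(v)|)/2\}}.
\end{equation}
In the situation of (F3), and for $p\le n$, the one-edge Bayes factor computed in \cite[Lemma C.1 and its proof]{NPM} reads
\begin{equation}\label{eq:edge}
e^{\ell_{H+ij}-\ell_H}=(1-\hat\rho_{ij\mid S}^2)^{-n/2},\qquad
\frac{c_{H+ij}}{c_H}\asymp\frac{q}{\sqrt{n(|S|+1)}}.
\end{equation}
The size of the prior penalty will be measured by
\[
\eta_n=q\,p^2\sqrt{\frac{\log p}{n}}.
\]

\section{Results in the well-specified case}\label{sec:well}

Two assumptions are used in this section and the next.

\begin{assumption}[Dimension]\label{as:dim}
$p\to\infty$ and $p^2=o(n)$.
\end{assumption}

\begin{assumption}[Edge strength]\label{as:sig}
$n\rho_L^2\ge C_*\{p^2+m_t\log(n/q)\}$, where $C_*$ is a sufficiently large constant depending only on $b$.
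\end{assumption}

Since $m_t\le p^2/2$, Assumption \ref{as:sig} holds for every graph once $n\rho_L^2\ge C_*p^2\log(n/q)$. Unlike \cite{NPM}, we need no upper bound on the partial correlations.

\begin{theorem}[Strong selection consistency for decomposable graphs]\label{th:well}
Let $G_t$ be decomposable and let Assumptions \ref{as:dim} and \ref{as:sig} hold. If $p^2\log p=O(n)$ and $\eta_n\to0$, then $\pi(G_t\mid\Y)\toP1$.
\end{theorem}

This case is elementary, because every triangulation can be compared with the single graph $G_t$. The proof uses the factorization of the likelihood ratio into independent beta variables \cite{Por}, as in \cite{FD}. For a general $G_t$ the same argument would lose a factor $|\cM|$, which can be exponential in $p$. The purpose of the next section is to avoid that loss.

\section{Results under model misspecification}\label{sec:mis}

From now on $G_t$ is an arbitrary graph.

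\subsection{Consistency beyond the cube root}

\begin{theorem}[Concentration on minimal triangulations]\label{th:main}
Let Assumptions \ref{as:dim} and \ref{as:sig} hold, and put
\[
a_n=1+\frac{p^{7/4}(\log p)^{5/4}}{\sqrt n}+\frac{p^3\log p}{n}.
\]
If $a_n^{-1}\log(1/\eta_n)\to\infty$, then $\pi(\cM\mid\Y)\toP1$.
\end{theorem}

Substituting powers of $n$ gives a statement in the parametrization of \cite{NPM}.

\begin{corollary}[Polynomial growth]\label{cor:poly}
Let $p\to\infty$, $p\lesssim n^\alpha$, $\rho_L\gtrsim n^{-\lambda}$, $m_t\lesssim n^\sigma$ and $\log(1/q)\asymp n^\gamma$, where $0\le\lambda<1/2-\alpha$ and
\[
\max\Big\{0,\ \frac{7\alpha}4-\frac12,\ 3\alpha-1\Big\}<\gamma<1-\sigma-2\lambda .
\]
Then $\pi(\cM\mid\Y)\toP1$. One may take $\sigma=2\alpha$ for every true graph, and the interval for $\gamma$ is then nonempty whenever
\[
\alpha<\frac25,\qquad \lambda<\min\Big\{\frac12-\alpha,\ \frac{3(2-5\alpha)}8\Big\}.
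\]
\end{corollary}

\subsection{The exact threshold and the limiting posterior}
For $X\in\bbS$ define a probability measure supported on $\cM$ by
\[
\bar\pi(H\mid X)\propto c_H\exp\big(\tfrac12|P_HX|^2\big),\qquad H\in\cM .
\]

\begin{theorem}[Limiting form of the posterior]\label{th:sharp}
Let Assumptions \ref{as:dim} and \ref{as:sig} hold. If $p^3\log^4p=o(n)$ and $\eta_n\to0$, then
\[
\sum_G\big|\pi(G\mid\Y)-\bar\pi(G\mid\Xi)\big|\toP0,
\]
and the total variation distance between the law of $\Xi$ and $\mu$ tends to zero. In particular $\pi(\cM\mid\Y)\toP1$.
\end{theorem}

The condition on $q$ is the same as in Theorem \ref{th:well}, however many minimal triangulations there are. The conditions of \cite[Theorem 5.2(3)]{NPM} imply $n\rho_L^2\gg n^{3\alpha}$. Hence Theorem \ref{th:sharp}, with $q=2/(p-1)$, covers every sequence of true distributions covered there. It also describes how the mass is divided within $\cM$. This was addressed in \cite{FJM,NPM} only for a bounded number of added edges.

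\subsection{Necessity of the conditions}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $p\to\infty$ and $p\le n/2$. In each statement the true graphs can be taken to be non-decomposable, or to be decomposable.
\begin{enumerate}
\item There are $\Sigma_0$ with $\rho_L\ge1/4$ and $m_t\le5$ such that $\pi(\cM\mid\Y)\le(1+c\eta_n)^{-1}$ with probability tending to one.
\item Let $0<\rho\le1/4$ satisfy $n\rho^2=o\{p^2\log(n/q)\}$. There are $\Sigma_0$ with $\rho_L=\rho$ such that $\pi(\cM\mid\Y)\toP0$.
\end{enumerate}
\end{theorem}

By (1), the condition $\eta_n\to0$ in Theorems \ref{th:well} and \ref{th:sharp} is necessary. By (2), Assumption \ref{as:sig} has the right order for the class of all graphs. Taking $\rho=1/4$ in (2) shows that no $q\in(0,1/2]$ is consistent for all graphs when $p^2\log n\gg n$.

\section{Discussion}\label{sec:disc}

For $p=O(n^\alpha)$ with $\alpha<1/3$, misspecification costs nothing in the worst case. The thresholds for $q$ and for $\rho_L$ are those of the well-specified problem. For larger $\alpha$ our results are not sharp. The largest exponent that is valid for all true graphs lies in $[2/5,1/2]$. We do not know whether $\eta_n\to0$ remains sufficient above $1/3$. If it does, the exponent is $1/2$. The terms of $a_n$ come only from the transfer to the Wishart model.

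Our theorems concern the total mass of $\cM$. Since that mass may be spread over very many graphs, they do not locate the posterior mode when $G_t$ is not decomposable. Finally, the example in Theorem \ref{th:lower}(2) is dense and ill-conditioned, so it does not preclude larger dimensions under sparsity or eigenvalue assumptions.

\appendix

\bigskip
The Appendix first treats the law of $\Xi$ and the graphs that miss a true edge. It then expands the likelihood and proves the log-concavity lemma. The proofs of the four theorems follow. Assumption \ref{as:dim} is in force except in the last section. We write
\[
\tau=\sqrt{p^3/n},\qquad K=4p\log p,\qquad \cB=\{X\in\bbS:\|X\|\le4\sqrt p\}.
\]
Note that $\tau^2=o(p)$. We write $\|f\|_r$ for the $L^r(\mu)$ norm of $f$, or of $|f|$ if $f$ takes values in $\bbS$.

\section{The sample covariance and the deletion of true edges}

The standard bounds on extreme eigenvalues \cite[Theorems II.11 and II.13]{DS} give
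\begin{equation}\label{eq:B}
\bbE_\mu\|X\|\le C\sqrt p,\qquad \mu(\cB^c)\le2e^{-p},\qquad \bbP(\Xi\notin\cB)\le2e^{-p/8}.
\end{equation}

\begin{lemma}[A Lipschitz tilt of the Gaussian]\label{lem:nu}
There is a $C\tau$-Lipschitz function $U$ on $\bbS$ such that the probability measure $d\nu\propto e^{-U}d\mu$ is at total variation distance $o(1)$ from the law of $\Xi$. Moreover
\begin{equation}\label{eq:chi}
\bbE_\mu(d\nu/d\mu)^2\le e^{C_1\tau^2},\qquad\text{and hence}\qquad \nu(A)^2\le e^{C_1\tau^2}\mu(A)\quad\text{for every event }A.
\end{equation}
\end{lemma}

\begin{proof}
The laws of $\Xi$ and $\mu$ are both orthogonally invariant. Let $f_1,\dots,f_p$ be the eigenvalues of $X/\sqrt n$. Substituting $e^{f_i}$ into the Wishart eigenvalue density gives a density proportional to
\[
\prod_i\exp\{n(f_i-e^{f_i})/2\}\prod_{i<j}|\sinh\{(f_i-f_j)/2\}|.
\]
So the density of $\Xi$ with respect to $\mu$ is proportional to $e^{-U_0}$, where
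\[
U_0=\frac n2\sum_i\Big(e^{f_i}-1-f_i-\frac{f_i^2}2\Big)-\sum_{i<j}\log\frac{\sinh\{(f_i-f_j)/2\}}{(f_i-f_j)/2}.
\]
When $\max_i|f_i|\le4\sqrt{p/n}$, we have $|\partial U_0/\partial f_i|\le Cp$. By the Hoffman--Wielandt inequality, $U_0$ is $C\tau$-Lipschitz on $\cB$. Let $U$ extend $U_0|_{\cB}$ to $\bbS$ with the same Lipschitz constant. Jensen's inequality and Gaussian concentration give
\[
\bbE_\mu(d\nu/d\mu)^2\le\bbE_\mu e^{-2(U-\bbE_\mu U)}\le e^{C_1\tau^2}.
\]
Thus $\nu(\cB^c)^2\le2e^{C_1\tau^2-p}\to0$. The measure $\nu$ and the law of $\Xi$ agree conditionally on $\cB$, and both give $\cB$ probability $1-o(1)$.
\end{proof}

\begin{lemma}[No true edge is lost]\label{lem:under}
Under Assumption \ref{as:sig}, $\pi(\cT\mid\Y)\toP1$.
\end{lemma}

\begin{proof}
Suppose $\Xi\in\cB$, and let $F=\Xi/\sqrt n$. Since $nW^{-1}=\Omega_0^{1/2}e^{-F}\Omega_0^{1/2}$,
\[
|(nW^{-1}-\Omega_0)_{ij}|\le C\sqrt{p/n}\,\{(\Omega_0)_{ii}(\Omega_0)_{jj}\}^{1/2}\quad\text{for all }i,j.
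\]
As $n\rho_L^2\gg p$, this gives $|\hat\rho_{ij\mid V\setminus\{i,j\}}|\ge\rho_L/2$ for all $ij\in G_t$. As in \cite{NPM}, we compare with the complete graph $G_c$, for which $\ell_{G_c}=\frac n2\tr(e^F-I-F)\le Cp^2$. If $G$ misses a true edge $ij$, then by \eqref{eq:edge}
\[
\ell_G\le\ell_{G_c-ij}\le Cp^2-n\rho_L^2/8 .
\]
Take $H\in\cT$ with $|H|=m_t$. Then $\ell_H\ge0$. By (F2) and \eqref{eq:edge}, $c_G\le c_\emptyset$ and $c_H\ge(cq/n)^{m_t}c_\emptyset$. Therefore
\[
\sum_{G\notin\cT}\frac{\pi(G\mid\Y)}{\pi(H\mid\Y)}\le2^{p^2}\exp\{Cp^2+Cm_t\log(n/q)-n\rho_L^2/8\}\le e^{-p^2}
\]
when $C_*$ is large.
\end{proof}

\section{Expansion of the likelihood over all triangulations}

For $G\in\cT$ define the odd cubic polynomials
\[
J_G(X)=\tfrac14\tr(X^2\,P_GX)-\tfrac16\tr\{(P_GX)^3\}-\tfrac{p+1}4\tr X,\qquad \delta_G=J_G/\sqrt n .
\]

We first describe $P_G$. For $A\subset V$ let $Z_A=\operatorname{span}\{z_k:k\in A\}$. Order the vertices as in (F1). Let $\Pi_v$ be the orthogonal projection of $\mathbb R^p$ onto $Z_{\pa(v)}$, and let $u_v$ be the unit vector along $z_v-\Pi_vz_v$. Since $z_k^Tz_l=(\Sigma_0)_{kl}$, the Markov property says that $u_v\perp z_k$ for every predecessor $k$ of $v$. So $(u_v)$ is the Gram--Schmidt basis of $(z_v)$.

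The spaces $\{au_vu_v^T+xu_v^T+u_vx^T:a\in\mathbb R,\ x\in Z_{\pa(v)}\}$ are mutually orthogonal. They lie in $\cL_G$ because $\pa(v)\cup\{v\}$ is complete, and their dimensions add up to $p+|G|$. Hence
\begin{equation}\label{eq:proj}
P_GX=\sum_vB_v,\qquad B_v=a_vu_vu_v^T+x_vu_v^T+u_vx_v^T,\qquad a_v=u_v^TXu_v,\quad x_v=\Pi_vXu_v.
\end{equation}
Build $P_GX$ one row and column at a time in the basis $(u_v)$. Since $x_vx_v^T\in\cL_G$, we have $x_v^T(P_GX)x_v=x_v^TXx_v$. This yields
\begin{equation}\label{eq:traces}
\tr\{(P_GX)^2\}=\sum_v(a_v^2+2x_v^Tx_v),\qquad
\tr\{(P_GX)^3\}=\sum_v(a_v^3+3a_vx_v^Tx_v+3x_v^TXx_v).
\end{equation}

\begin{lemma}[Uniform expansion]\label{lem:exp}
If $\Xi=X\in\cB$, then for every $G\in\cT$
\[
\Big|\ell_G-\tfrac12|P_GX|^2-\delta_G(X)-\frac{p+1}{4\sqrt n}\tr X\Big|\le C_0\tau^2,\qquad |\delta_G(X)|\le Cp\tau .
\]
\end{lemma}

\begin{proof}
Put $F=X/\sqrt n$ and $E=e^F-I$. Both have spectral norm $O(\sqrt{p/n})$. Compute $a_v$ and $x_v$ from $E$. The sample residual variance of $v$ given $\pa(v)$, divided by its true value, equals
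\[
\min_{y\in Z_{\pa(v)}}(u_v-y)^T(I+E)(u_v-y)=1+a_v-x_v^T(I+\Pi_vE\Pi_v)^{-1}x_v .
\]
The product of the true values is $\det\Sigma_0$, and $\tr E=\sum_va_v$. Hence
\[
\ell_G=\frac n2\sum_v\Big[a_v-\log\{1+a_v-x_v^T(I+\Pi_vE\Pi_v)^{-1}x_v\}\Big].
\]
Each summand is $a_v^2/2+x_v^Tx_v-a_v^3/3-a_vx_v^Tx_v-x_v^TEx_v+O(\|E\|^4)$. By \eqref{eq:traces}, and since $np\|E\|^4\le C\tau^2$,
\[
\ell_G=\frac n4\tr\{(P_GE)^2\}-\frac n6\tr\{(P_GE)^3\}+O(\tau^2).
\]
Now $\|E-F-F^2/2\|\le C\|F\|^3$. Since $P_G$ is an orthogonal projection and $|A|\le\sqrt p\,\|A\|$,
\[
\tr\{(P_GE)^2\}=\tr\{(P_GF)^2\}+\tr(F^2P_GF)+O(p\|F\|^4).
\]
Each cubic summand in \eqref{eq:traces} is the diagonal of a trilinear form bounded by seven times the product of the spectral norms. So $\tr\{(P_GE)^3\}=\tr\{(P_GF)^3\}+O(p\|F\|^4)$, which proves the first claim. The same bounds give $|J_G(X)|\le C(p\|X\|^3+p^2\|X\|)\le Cp^{5/2}$.
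\end{proof}

We shall use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}. For locally Lipschitz $f$ and $r\ge2$ it states that
\begin{equation}\label{eq:MP}
\|f-\bbE_\mu f\|_r\le C\sqrt r\,\|\nabla f\|_r .
\end{equation}
For a self-adjoint operator $D$ on $\bbS$ we have $\bbE_\mu|DX|^2=\|D\|_\HS^2$, so \eqref{eq:MP} implies
\begin{equation}\label{eq:quad}
\big\||DX|-\|D\|_\HS\big\|_r\le C\sqrt r\,\|D\|_\op,\qquad
\big\||P_GX|^2-\dim\cL_G\big\|_r\le C\sqrt r\,(p+\sqrt r).
\end{equation}

\begin{lemma}[The cubic term]\label{lem:cubic}
Let $G\in\cT$, let $D$ be self-adjoint, let $r\ge p$, and put $N=\|D\|_\HS+\sqrt r\,\|D\|_\op$. With $\Delta$ the Laplacian on $\bbS$,
\begin{enumerate}
\item[(i)] $\langle X,\nabla J_G\rangle-\Delta J_G=3J_G$;
\item[(ii)] $\|D\nabla J_G\|_r\le C\sqrt r\,N$;
\item[(iii)] $\|\langle\nabla J_G,DX\rangle\|_r\le CrN$.
\end{enumerate}
\end{lemma}

\begin{proof}
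Drop the subscript $G$, take $X\sim\mu$, and put $M=\bbE\{(PX)^2\}$. The matrices $B_v$ in \eqref{eq:proj} are independent and centered, so $M=\sum_v\bbE B_v^2$. The range of $B_v^2$ lies in $Z_{\pa(v)\cup\{v\}}$. Therefore $M\in\cL_G$.

We have $\bbE X^2=(p+1)I$. Also $\bbE\{X(PX)\}=M$, because $X-PX$ is independent of $PX$. The mean of the derivative of $J$ in a direction $A\in\bbS$ is thus
\[
\tfrac{p+1}4\tr(PA)+\tfrac12\tr(MA)-\tfrac12\tr(M\,PA)-\tfrac{p+1}4\tr A .
\]
This vanishes because $I,M\in\cL_G$. An odd cubic polynomial with $\bbE\nabla J=0$ is a combination of Hermite polynomials of degree exactly three. This is (i).

The second derivative of $J$ in the direction $A$ is
\[
\tfrac12\tr(A^2\,PX)+\tfrac12\tr\{(XA+AX)\,PA\}-\tr\{(PX)(PA)^2\}.
\]
So $h:=\|\nabla^2J\|_\op\le C(\|X\|+\|PX\|)$. Since $PX=\bbE(X\mid PX)$, Jensen's inequality bounds the moments of $\|PX\|$ by those of $\|X\|$. By \eqref{eq:B} and \eqref{eq:MP}, $\|h\|_s\le C\sqrt{p+s}$ for $s\ge2$.

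For a unit vector $A\in\bbS$ the variable $\langle A,\nabla J\rangle$ is centered, so its second moment is at most $C\|h\|_2^2\le Cp$. Summing over an eigenbasis of $D$ gives $\|D\nabla J\|_2\le C\sqrt p\,\|D\|_\HS$. The gradient of $|D\nabla J|$ has length at most $\|D\|_\op h$. Now \eqref{eq:MP} gives (ii).

The function $\langle\nabla J,DX\rangle$ is odd, hence centered. Its gradient is $(\nabla^2J)DX+D\nabla J$. By \eqref{eq:quad} and (ii), the $L^r$ norm of this gradient is at most $\|h\|_{2r}\|DX\|_{2r}+C\sqrt rN\le C\sqrt rN$. Another use of \eqref{eq:MP} gives (iii).
\end{proof}

\section{Log-concavity and the addition of false edges}

Define the Gaussian approximation to the posterior on $\cT$ by
\[
\pi^*(G\mid X)=\frac{c_Ge^{|P_GX|^2/2}}{\mathcal Z(X)},\qquad \mathcal Z(X)=\sum_{G\in\cT}c_Ge^{|P_GX|^2/2}.
\]
Let $\cT_k$ be the set of triangulations $G$ such that $G\supset H$ and $|G|-|H|\ge k$ for some $H\in\cM$. Thus $\cT_1=\cT\setminus\cM$. Put $\cF=\cT\setminus\cT_p$. Then $\cM\subset\cF$. Each member of $\cF$ is a minimal triangulation plus fewer than $p$ edges, so (F4) gives
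\begin{equation}\label{eq:count}
|\cF|\le p!\,p^{2p}\le p^{3p}.
\end{equation}

\begin{lemma}[Selection does not favor superfluous edges]\label{lem:key}
There is a symmetric convex body $\cA\subset\cB$ with $\mu(\cA)\to1$ and $\nu(\cA)\to1$ for which the following holds. Put $w_G=\int_{\cA}\pi^*(G\mid X)\,d\mu$ and $\kappa=C_2(1+\tau)\eta_n$.
\begin{enumerate}
\item[(i)] For each $G\in\cT$, the probability measure $d\mu_G=w_G^{-1}1_{\cA}\,\pi^*(G\mid X)\,d\mu$ is even and log-concave.
\item[(ii)] If $\kappa\le1/2$, then $\sum_{G\in\cT_k}w_G\le2\kappa^k$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The set $\cA$.} Suppose that $S$ separates $i$ from $j$ in $G_t$. Let $y_i$ and $y_j$ be the unit vectors along the components of $z_i$ and $z_j$ orthogonal to $Z_S$. They are orthogonal by the Markov property. Hence $A_{ijS}=y_iy_j^T+y_jy_i^T$ is a unit vector of $\bbS$. Put $t_s^2=4(s+2)\log p+2C_1\tau^2$, and let
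\[
\cA=\{X\in\cB:\ |\langle X,A_{ijS}\rangle|\le t_{|S|}\text{ for all such }(i,j,S)\}.
\]
There are at most $p^{s+2}$ triples with $|S|=s$. Therefore
\[
\mu(\cA^c)\le2e^{-p}+\sum_{s\ge0}p^{s+2}e^{-t_s^2/2}\le2e^{-p}+2p^{-2}e^{-C_1\tau^2}.
\]
By \eqref{eq:chi}, $\nu(\cA^c)\to0$ as well.

\emph{Proof of (i).} The function $\mathcal Z$ is a sum of even log-convex functions, so it is even and log-convex. The Lebesgue density of $\mu_G$ is proportional to
\[
\phi_G(X)=1_{\cA}(X)\exp\big(-\tfrac12|X-P_GX|^2\big)\big/\mathcal Z(X),
\]
which is a product of even log-concave functions. Note also that $w_G=(2\pi)^{-p(p+1)/4}c_G\int\phi_G$.

\emph{Proof of (ii).} Let $H$ and $G=H+ij$ both belong to $\cT$, and take $S$ from (F3). It separates $i$ from $j$ in $H$, and hence in $G_t$. Write $A=A_{ijS}$. We claim that
\begin{equation}\label{eq:split}
\cL_G=\cL_H\oplus\mathbb RA\quad\text{(orthogonal sum)}.
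\end{equation}
First, $A\in\cL_G$ because $S\cup\{i,j\}$ is complete in $G$. Next, let $Q$ be the component of $i$ in $H$ after the removal of $S$. By the Markov property, $y_j\perp z_k$ for $k\in Q\cup S$, and $y_i\perp z_k$ for $k\notin Q$. If $k=l$ or $kl\in H$, then either both $k$ and $l$ lie in $Q\cup S$, or both lie outside $Q$. In either case $z_k^TAz_l=0$. So $A\perp\cL_H$, and \eqref{eq:split} follows by counting dimensions.

By \eqref{eq:split}, $\phi_H(X)=e^{-\langle X,A\rangle^2/2}\phi_G(X)$. Let $\psi(t)$ be the integral of $\phi_G$ over the hyperplane $\langle X,A\rangle=t$. Pr\'ekopa's theorem \cite{Pre} states that marginals of log-concave functions are log-concave. So $\psi$ is even and log-concave, and therefore nonincreasing in $|t|$. It vanishes for $|t|>t_{|S|}$, and $t_{|S|}\ge1$. Consequently
\[
\int\phi_G=\int\psi\le t_{|S|}\int_{-1}^1\psi\le\sqrt e\,t_{|S|}\int e^{-t^2/2}\psi(t)\,dt=\sqrt e\,t_{|S|}\int\phi_H .
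\]
The growth of $t_{|S|}$ in $|S|$ is cancelled by the factor $(|S|+1)^{-1/2}$ in \eqref{eq:edge}. For a suitable $C_2$ we get
\[
\frac{w_G}{w_H}\le\frac{Cq\,t_{|S|}}{\sqrt{n(|S|+1)}}\le\frac{\kappa}{p^2}.
\]
By (F2), $w_G\le(\kappa/p^2)^dw_H$ whenever $H\subset G$ are triangulations that differ by $d$ edges. For given $H$ and $d$ there are at most $p^{2d}$ such $G$. Sum over $d\ge k$ and $H\in\cM$, and use $\sum_{H\in\cM}w_H\le1$.
\end{proof}

\section{Proof of Theorem \ref{th:well}}

Let $\mathcal E$ be the event that $n\hat\rho_{ij\mid S}^2\le8(|S|+2)\log p$ whenever $S$ separates $i$ from $j$ in $G_t$. Then $\bbP(\mathcal E^c)\le2\sum_{s\ge0}p^{-(s+2)}\to0$. For one such triple, with $|S|=s$ and $x^2=8(s+2)(\log p)/n$,
\[
\bbE\big[(1-\hat\rho_{ij\mid S}^2)^{-n/2};\ |\hat\rho_{ij\mid S}|\le x\big]\le C\sqrt n\int_{-x}^x(1-r^2)^{-(s+3)/2}dr\le C\sqrt{(s+1)\log p}.
\]
The last step uses $p^2\log p=O(n)$.

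Let $G\in\cT$, and take a chain $G_t=H_0\subset\dots\subset H_d=G$ as in (F2). Let $\hat\rho_a$ be the sample partial correlation attached by \eqref{eq:edge} to step $a$. It is ancillary in the model $H_{a-1}$. The complete sufficient statistic of that model consists of the entries of $W$ on the diagonal and on $H_{a-1}$, and it determines $\hat\rho_1,\dots,\hat\rho_{a-1}$. By Basu's theorem the $\hat\rho_a$ are independent. So \eqref{eq:edge} gives
\[
\bbE\Big[1_{\mathcal E}\frac{\pi(G\mid\Y)}{\pi(G_t\mid\Y)}\Big]\le(C\eta_n/p^2)^d .
\]
The sum over $G\in\cT\setminus\{G_t\}$ is at most $\sum_{d\ge1}(C\eta_n)^d\to0$. Lemma \ref{lem:under} completes the proof. \qed

\section{Proof of Theorem \ref{th:main}}

\begin{lemma}[Entropy cost of the cubic term]\label{lem:KL}
Let $(c'_G)_{G\in\cF}$ be any nonrandom positive weights. For $s\in\{0,1\}$ define probability measures on $\cF$ by
\[
\pi_s(G\mid X)\propto c'_G\exp\{\tfrac12|P_GX|^2+s\delta_G(X)\}.
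\]
Then their Kullback--Leibler divergence satisfies $\bbE_\nu\,\mathrm{KL}(\pi_1\,\|\,\pi_0)\le Ca_n$, with $C$ independent of the weights.
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
\mathrm{KL}(\pi_1\,\|\,\pi_0)=\sum_G\pi_1(G)\delta_G-\log\sum_G\pi_0(G)e^{\delta_G}\le\sum_G\pi_1(G)\delta_G-\sum_G\pi_0(G)\delta_G .
\]
Fix $s$. Let $X\sim\nu$, and given $X$ let $G$ and $G'$ be independent draws from $\pi_s$. It suffices to prove $|\bbE\,\delta_G(X)|\le Ca_n$.

\emph{Step 1: uniform bounds.} Put $D=P_G-P_{G'}$, so that $\|D\|_\op\le1$. By \eqref{eq:chi} and $\tau^2\le K$, we have $\|f\|_{L^K(\nu)}\le C\|f\|_{2K}$ for every $f$. Thus any family of at most $e^{2K}$ functions $f_a$ satisfies
\[
\big\|\max_a|f_a|\big\|_{L^K(\nu)}\le C\max_a\|f_a\|_{2K}.
\]
Apply this to \eqref{eq:quad} and to Lemma \ref{lem:cubic}(ii),(iii), using \eqref{eq:count} and $\sqrt K\le Cp$. In (ii) we take the identity operator. We obtain a function $\zeta(X)\ge1$ with $\bbE\zeta^2\le C$ such that, simultaneously for all pairs in $\cF$,
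\begin{equation}\label{eq:zeta}
\begin{gathered}
\big||P_GX|^2-\dim\cL_G\big|\le\zeta p\sqrt K,\qquad \|D\|_\HS\le|DX|+\zeta\sqrt K,\\
|\nabla J_G|\le\zeta p\sqrt K,\qquad |\langle\nabla J_G,DX\rangle|\le\zeta K(\|D\|_\HS+\sqrt K).
\end{gathered}
\end{equation}
In particular $|P_GX|\le C\zeta p$. The vector $R=s(\nabla\delta_G-\nabla\delta_{G'})-\nabla U$ satisfies $|R|\le C\zeta p\sqrt{K/n}$ almost surely.

\emph{Step 2: integration by parts.} Let $(\xi_H)_{H\in\cF}$ be polynomial vector fields on $\bbS$, and put $\xi=\sum_H\pi_s(H\mid X)\xi_H$. This field and its derivative grow at most polynomially, and $U$ is Lipschitz. So $\bbE\dv\xi=\bbE\langle X+\nabla U,\xi\rangle$. Differentiating $\pi_s$ turns this identity into
\begin{equation}\label{eq:ibp}
\bbE\big[\langle X,\xi_G\rangle-\dv\xi_G\big]=\bbE\langle\xi_G,DX+R\rangle .
\end{equation}

\emph{Step 3: two draws are close.} Take $\xi_G=P_GX$. Since $G$ and $G'$ are exchangeable, $\bbE\langle P_GX,DX\rangle=\frac12\bbE|DX|^2$. By \eqref{eq:ibp}, \eqref{eq:zeta} and $p^2\le n$,
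\[
\tfrac12\bbE|DX|^2=\bbE\big[|P_GX|^2-\dim\cL_G\big]-\bbE\langle P_GX,R\rangle\le Cp\sqrt K+Cp^2\sqrt{K/n}\le Cp\sqrt K .
\]

\emph{Step 4: the cubic term.} Take $\xi_G=\nabla J_G$. By Lemma \ref{lem:cubic}(i) the left side of \eqref{eq:ibp} is $3\bbE J_G$. Hence \eqref{eq:zeta} and Step 3 give
\[
3|\bbE J_G|\le K\,\bbE\big[\zeta(|DX|+2\zeta\sqrt K)\big]+\frac{Cp^2K}{\sqrt n}\le Cp^{1/2}K^{5/4}+\frac{Cp^2K}{\sqrt n}.
\]
Dividing by $\sqrt n$ gives $|\bbE\delta_G|\le Ca_n$.
\end{proof}

We now prove the theorem. The posterior conditioned on $\cT$ is a function of $\Xi$, which we denote by $\tilde\pi(\cdot\mid\Xi)$. By Lemmas \ref{lem:nu} and \ref{lem:under}, it suffices to prove that $\tilde\pi(\cM\mid X)\to1$ in probability for $X\sim\nu$. By Lemma \ref{lem:exp}, on $\cB$,
\begin{equation}\label{eq:tilde}
\tilde\pi(G\mid X)\propto\pi^*(G\mid X)\,e^{\delta_G(X)+r_G(X)},\qquad |r_G|\le C_0\tau^2 .
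\end{equation}
Both $\tau$ and $\tau^2$ are at most $a_n$, so the hypothesis gives $a_n^{-1}\log(1/\kappa)\to\infty$.

By Lemma \ref{lem:key}(ii) and Markov's inequality, the event $\cA\cap\{\pi^*(\cT_k)>\kappa^{k/2}\}$ has $\mu$-probability at most $2\kappa^{1/2}$ for each $k\ge1$. Its $\nu$-probability tends to zero by \eqref{eq:chi}. We may therefore work on the event
\[
X\in\cA,\qquad \pi^*(\cT_1)\le\kappa^{1/2},\qquad \pi^*(\cT_p)\le\kappa^{p/2}.
\]
On this event $\pi^*(\cM)\ge1/2$.

For the graphs outside $\cF$, we use \eqref{eq:tilde} and $|\delta_G|\le Cp\tau$ to get
\[
\frac{\tilde\pi(\cT_p)}{\tilde\pi(\cM)}\le2\kappa^{p/2}e^{Cp\tau+2C_0\tau^2}\to0 .
\]

It remains to treat $\mathcal N=\cF\setminus\cM$, which we may assume to be nonempty. In Lemma \ref{lem:KL} take $c'_G=c_G$ on $\cM$ and $c'_G=e^{2C_0\tau^2}c_G$ on $\mathcal N$. These weights absorb the remainders in \eqref{eq:tilde}, and we have
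\[
\frac{\tilde\pi(\mathcal N)}{\tilde\pi(\cM)}\le\frac{\pi_1(\mathcal N)}{\pi_1(\cM)},\qquad
\pi_0(\mathcal N)\le2e^{2C_0\tau^2}\kappa^{1/2}\le\kappa^{1/4}.
\]
The data-processing inequality for the partition $\{\mathcal N,\cM\}$ gives
\[
\pi_1(\mathcal N)\le\frac{\mathrm{KL}(\pi_1\,\|\,\pi_0)+\log2}{\log\{1/\pi_0(\mathcal N)\}}\le\frac{4\{\mathrm{KL}(\pi_1\,\|\,\pi_0)+\log2\}}{\log(1/\kappa)}.
\]
By Lemma \ref{lem:KL}, the mean of the right side is at most $Ca_n/\log(1/\kappa)\to0$. Since $\cT=\cM\cup\mathcal N\cup\cT_p$, the proof is complete. \qed

\section{Proof of Theorem \ref{th:sharp}}

Here $\tau\log^2p\to0$ and $\kappa\to0$. By \eqref{eq:chi} the $\chi^2$ divergence of $\nu$ from $\mu$ tends to zero. With Lemma \ref{lem:nu} this proves the assertion on the law of $\Xi$. We may therefore take $X\sim\mu$.

Klartag \cite[Theorem 1.2 and (1.4)]{Kla} proved that an isotropic log-concave measure on $\mathbb R^d$, $d\ge2$, has Poincar\'e constant at most $C\log d$. By a linear change of variables, a log-concave measure with covariance $\Lambda$ satisfies
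\begin{equation}\label{eq:KLS}
\operatorname{Var}f\le C\log d\ \bbE|\Lambda^{1/2}\nabla f|^2
\end{equation}
for locally Lipschitz $f$. (The dimension-free bound presented in \cite{BKL} would replace $\log^4p$ by $\log^3p$ in the theorem. We do not need it.)

Fix $G\in\cT$ with $w_G\ge e^{-K}$, and let $\Lambda$ be the covariance operator of $\mu_G$. Since $d\mu_G/d\mu\le e^K$, we have $\|f\|_{L^K(\mu_G)}\le e\|f\|_K$ for every $f$. Applied to linear functions, this gives $\|\Lambda\|_\op\le CK$. As $\mu_G$ is supported in $\cB$, also $\|\Lambda^{1/2}\|_\HS^2=\bbE_{\mu_G}|X|^2\le8p^2$. Lemma \ref{lem:cubic}(ii) with $D=\Lambda^{1/2}$ now yields
\[
\|\Lambda^{1/2}\nabla\delta_G\|_{L^K(\mu_G)}\le CK^{3/2}/\sqrt n .
\]
By Lemma \ref{lem:key}(i), inequality \eqref{eq:KLS} applies to $\mu_G$, and odd functions have mean zero under $\mu_G$. Apply it to $f=\operatorname{sgn}(\delta_G)|\delta_G|^{r/2}$ and use H\"older's inequality. For $2\le r\le K$ we obtain
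\[
\|\delta_G\|_{L^r(\mu_G)}\le Cr\sqrt{\log p}\,\|\Lambda^{1/2}\nabla\delta_G\|_{L^r(\mu_G)}\le r\theta,\qquad \theta=C\tau\log^2p\to0 .
\]
The bound $r\theta$ also holds for $r>K$, because $|\delta_G|\le Cp\tau$ on $\cB$. Expanding the exponential gives
\[
\bbE_{\mu_G}(e^{|\delta_G|}-1)\le2\theta+\sum_{r\ge2}(e\theta)^r\le C\theta .
\]

By \eqref{eq:count} and Lemma \ref{lem:key}(ii), the graphs with $w_G<e^{-K}$ have total weight at most $p^{-p}+2\kappa^p$. Therefore
\[
\int_{\cA}\sum_{G\in\cT}\pi^*(G\mid X)\,(e^{|\delta_G|}-1)\,d\mu\le C\theta+e^{Cp\tau}(p^{-p}+2\kappa^p)\to0 .
\]
Together with \eqref{eq:tilde} and $\tau\to0$, this shows that the total variation distance between $\tilde\pi$ and $\pi^*$ tends to zero in probability. By Lemma \ref{lem:key}(ii) with $k=1$, $\pi^*(\cM)\to1$ in probability, and $\bar\pi$ is $\pi^*$ conditioned on $\cM$. Lemma \ref{lem:under} completes the proof. \qed

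\section{Proof of Theorem \ref{th:lower}}

In both parts $\Omega_0$ is block diagonal with unit diagonal. Its first block is $4\times4$, with entries $1/4$ on the edges of a four-cycle and zeros on its two diagonals. For a decomposable example, replace this block by the identity.

\medskip\noindent\textbf{Part 1.}
Let the remaining block be $I_{p-4}$. Every $H\in\cM$ leaves the last $p-4$ vertices isolated. The graphs $H+ij$ with $H\in\cM$ and $4<i<j$ are distinct, decomposable and not minimal. By \eqref{eq:edge},
\[
\frac{1-\pi(\cM\mid\Y)}{\pi(\cM\mid\Y)}\ge\frac{cq}{\sqrt n}\sum_{4<i<j}T_{ij},\qquad
T_{ij}=(1-\hat\rho_{ij}^2)^{-n/2}\,1\{n\hat\rho_{ij}^2\le\log p\}.
\]
By rotational invariance the $T_{ij}$ are pairwise independent and identically distributed. They are bounded by $p$, and the null density of $\hat\rho_{ij}$ gives $\bbE T_{ij}\ge c\sqrt{\log p}$. The variance of their sum is thus at most $C/p$ times the square of its mean. By Chebyshev's inequality the sum exceeds $cp^2\sqrt{\log p}$ with probability tending to one.

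\medskip\noindent\textbf{Part 2.}
Let $k=\lfloor(p-4)/2\rfloor$. Choose disjoint sets $A$ and $B$ of $k$ vertices outside the first block, and leave any remaining vertex isolated. With $\mathbf 1$ the vector of $k$ ones, take the block of $\Omega_0$ on $A\cup B$ to be
\[
\begin{pmatrix}\frac12(I+\mathbf 1\mathbf 1^T)&\rho\,\mathbf 1\mathbf 1^T\\[2pt] \rho\,\mathbf 1\mathbf 1^T&\frac12(I+\mathbf 1\mathbf 1^T)\end{pmatrix}.
\]
Put $r=2\rho k/(k+1)\le1/2$. The block is positive definite, $\rho_L=\rho$, and
\[
\det(\Sigma_0)_A\,\det(\Sigma_0)_B\big/\det(\Sigma_0)_{A\cup B}=(1-r^2)^{-1}.
\]
There are at most two minimal triangulations $H$, and each is complete on $A\cup B$. Deleting the $k^2$ edges between $A$ and $B$ gives a decomposable graph $H^-$, with
\[
0\le\ell_H-\ell_{H^-}=\frac n2\log\frac{\det W_A\,\det W_B}{\det W_{A\cup B}}.
\]
By the Bartlett decomposition, the mean of this quantity is
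\[
-\frac n2\log(1-r^2)+\frac n2\sum_{a=0}^{k-1}\big(\bbE\log\chi^2_{n-a}-\bbE\log\chi^2_{n-k-a}\big)\le C(n\rho^2+p^2)=o\{p^2\log(n/q)\}.
\]
On the other hand, (F2) and \eqref{eq:edge} give
\[
c_H/c_{H^-}\le(Cq/\sqrt n)^{k^2}\le\exp\{-cp^2\log(n/q)\}.
\]
By Markov's inequality and \eqref{eq:post}, $\pi(H\mid\Y)/\pi(H^-\mid\Y)\toP0$. \qed

\end{document}
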